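# How Much of a Loss Does Boosting Need to See?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock and Mansour recast boosting as zeroth-order optimization: the loss is an input, which the booster reaches through a value oracle. Such a booster has two oracles, but only its calls to the weak learner have been counted. How many values of the loss does it need?

We answer this question for smooth, possibly non-convex losses. On $m$ examples, starting from any model with margins $O(1/\varepsilon)$, a model against which no weak hypothesis has edge above $\varepsilon$ can be found from $O(\min\{\sqrt m/\varepsilon,\,1/\varepsilon^2\})$ loss values. The first term is the square root of the usual bound for gradient boosting. For $m$ at least polylogarithmic in $1/\varepsilon$, our bound is optimal up to logarithmic factors, even for randomized boosters that have unlimited computation and also receive derivatives. A constant number of examples already forces $\varepsilon^{-0.99}$ queries, although the only unknown is a function of one variable. The lower bound uses Bregman divergences as exact gates to build a long valley, whose location is secret-shared among distant parts of the loss.

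## 1 Introduction

The cost of a boosting algorithm is traditionally its number of calls to the weak learner. The loss is a known formula and costs nothing to consult. The algorithm SecBoost of Nock and Mansour [13] changes this picture. It takes the loss as an input, evaluates it at points of its choice, and weights examples by slopes of secants. This places boosting in zeroth-order optimization, where the standard cost is the number of function values. To our knowledge, that cost has not been studied for boosting.

There are two natural guesses. Gradient boosting on $m$ examples uses $m$ slopes per round, and for a smooth loss it takes $O(1/\varepsilon^2)$ rounds to bring all edges below $\varepsilon$. This suggests $m/\varepsilon^2$. On the other hand, the data and the weak hypotheses are available to the booster, so the only unknown is a univariate function. In one dimension, a stationary point costs only $O(\log(1/\varepsilon))$ queries [4]. This suggests about $m\log(1/\varepsilon)$.

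**In this paper**, we show that neither guess is right. If the initial margins are bounded by $R\ge 1/\varepsilon$, then the number of loss values needed is, up to logarithmic factors,

$$\mathcal Q(m,R,\varepsilon):=\min\left\{\frac m\varepsilon,\ \sqrt{\frac{mR}{\varepsilon}},\ \frac R\varepsilon\right\}.$$

Gradient boosting itself can move margins by order $1/\varepsilon$, and at $R=1/\varepsilon$ the formula reads $\min\{\sqrt m/\varepsilon,1/\varepsilon^2\}$. The upper bound is deterministic, uses values only, and has no logarithmic factor. It bounds queries, not running time. The lower bound is our main contribution. We also obtain a polynomial lower bound when the initial model is constant, as in SecBoost, and this bound is tight for large samples. Proofs are in the Appendix.

## 2 Related work

The analysis in [13] bounds the number of rounds, under a weak learning assumption and a regularity assumption on the weights. Every round computes $m$ new secant slopes and calls an offset oracle that makes further queries. The classical view of boosting as gradient descent [12] also counts rounds.

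For an average of $m$ smooth functions, variance reduction finds an $\varepsilon$-stationary point with $O(m+\sqrt m/\varepsilon^2)$ component gradients [7]. Our upper bound covers generalized linear models, and lowers their query count to $O(\sqrt m/\varepsilon)$. Lower bounds for finite sums [7, 16, 18] and for zeroth-order optimization [17] hide directions in a space of high dimension. They do not apply to boosting, where the direction of every summand is known. For convex summands with known linear structure, $O(m\log(m/\varepsilon))$ subgradient queries suffice [5]. Our results rule out a non-convex analogue.

The closest results concern general smooth functions in low dimension. Vavasis [14] used a grid as a warm start, Bubeck and Mikulincer [3] trapped the gradient flow, and Hollender and Zampetakis [11] obtained the tight bound $\Theta(1/\varepsilon)$ in the plane. Our algorithm adapts their invariant, a form of Ekeland's principle [6], to one-dimensional grids. Their hard functions are arbitrary functions of two variables, which a boosting objective is not.

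Our lower bound borrows several ideas. Hiding a path goes back to Aldous [1]. Unpredictable paths come from [2] and were applied to stationary points in [3]; we use the multiscale velocities of [10]. Circuits are simulated by penalties in [8], and Fenchel–Young gaps enforce monotone activations in lifted neural networks [9, 15]. Additive secret sharing is standard. The new difficulty is that a few queries to a univariate function reveal the objective on a whole product set. In addition, the simulation must create no other stationary point and lose only logarithmic factors.

## 3 Definitions and notations

Write $[m]=\{1,\dots,m\}$. A booster is given:

- a sample $S=\{(x_i,y_i),\,i\in[m]\}$ with $y_i\in\{-1,1\}$;
- a class $\mathcal H$ of weak hypotheses with values in $[-1,1]$;
- an initial model $H_0$ with $|H_0(x_i)|\le R$ for all $i$.

A *model* is an element of $H_0+\operatorname{span}\mathcal H$. Its *margins* are the numbers $y_iH(x_i)$, and its loss is $F(S,H)=\mathbb E_{i\sim[m]}F(y_iH(x_i))$. Regression with loss $F(H(x_i)-y_i)$, started at zero with targets bounded by $R$, is the same problem.

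A loss $F:\mathbb R\to[0,\infty)$ is *admissible* if $F'$ is $1$-Lipschitz and $F(S,H_0)\le1$. We set

$$\operatorname{edge}(H):=\sup_{h\in\mathcal H}\left|\mathbb E_{i\sim[m]}\big[F'(y_iH(x_i))\,y_ih(x_i)\big]\right|.$$

This is the largest unnormalized edge of [13] in the limit of small offsets. It governs the decrease guaranteed by one more round, so a small edge is the natural stopping condition.

**Definition 3.1.** $Q(m,R,\varepsilon)$ is the least number of queries to $F$ with which a randomized booster can, for every $S,\mathcal H,H_0$ and every admissible $F$, return a model of edge at most $\varepsilon$ with probability at least $1/2$. We write $Q_{\rm cst}(m,\varepsilon)$ when $H_0$ is restricted to be a constant in $[-1/\varepsilon,1/\varepsilon]$.

Computation and access to $\mathcal H$ are free. In the upper bounds, a query returns one value of $F$. In the lower bounds, it may return the germ of $F$ at the queried point, and hence every derivative that exists there.

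## 4 Bregman gates

A boosting objective is a sum of *ridge functions*, that is, univariate functions of affine forms. To make such a sum compute, we need to enforce relations $u=g(\ell)$. The penalty $(u-g(\ell))^2$ is in general not a short sum of ridge functions. A Bregman divergence, in the form $D_\Phi(\ell\|y)=\Phi(\ell)+\Phi^\star(y)-\ell y$ used in [13], is one.

**Definition 4.1.** Let $g$ be smooth and bounded, with a bounded primitive $G$. Let $\delta>0$ satisfy $\delta|g'|\le1/2$, and put $\Phi(\ell)=\ell^2/2+\delta G(\ell)$. The *Bregman gate* of $g$ is

$$B_g(\ell,u):=\delta^{-2}D_\Phi(\ell\,\|\,\ell+\delta u).$$

**Lemma 4.2.** Let $\Psi(y)=\Phi^\star(y)-y^2/2$ and $v=u-g(\ell)$.

1. We have $B_g=G(\ell)/\delta+\Psi(\ell+\delta u)/\delta^2+u^2/2$. Moreover $|\Psi|\le\delta\sup|G|$, $|\Psi'|\le\delta\sup|g|$ and $|\Psi''|\le1$.
2. We have $B_g=v^2\omega(\ell,v)$, where
$$\omega(\ell,v)=\int_0^1(1-t)\,(\Phi^\star)''(\Phi'(\ell)+t\delta v)\,dt\in[1/3,1].$$
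Moreover $\partial_uB_g\in v\cdot[2/3,2]$ and $|\partial_\ell B_g|\le|v|/\delta$.
3. If $G$ vanishes near both ends of an interval, then so does $\Psi$. On that interval, $G$ and $\Psi$ depend only on the restriction of $g$ to it.

Thus three ridge functions enforce $u=g(\ell)$ at a cost of exactly zero. Exactness matters because our valley will have a very gentle slope, and small ripples on its floor would create stationary points.

## 5 Boosting using few queries on the loss

### 5.1 Algorithm: ZoomBoost

We identify a model with its margin vector $z\in\mathbb R^m$ and write $f(z)=\mathbb E_iF(z_i)$. On the span of the vectors $(y_ih(x_i))_i$, $h\in\mathcal H$, let $\|\cdot\|_{\mathcal H}$ be the norm whose unit ball is their closed symmetric convex hull. It dominates $\|\cdot\|_\infty$.

> **Algorithm ZoomBoost**$(S,\mathcal H,H_0,\varepsilon)$
>
> **Step 1.** Let $z_0$ be the margins of $H_0$, $T=\lceil\log_2(4/\varepsilon)\rceil$ and $t_*=\max\{0,\lceil\frac12\log_2\frac m{R\varepsilon}\rceil\}$. Let $\lambda_t=\frac\varepsilon{16}(2^{-t}+2^{-|t-t_*|/2})$ and $\varepsilon_t=\sum_{0\le s<t}\lambda_s$.
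>
> **Step 2.** For $t=0,\dots,T-1$:
>
> - **2.1** Let $r_t=4^{-t}/\lambda_t$ and $v_t=2^{-t-1}$.
> - **2.2** Query $F$ at the points of $v_t\mathbb Z$ within $r_t+v_t$ of some coordinate of $z_t$. Define $\hat f$ like $f$, from the piecewise linear interpolant.
> - **2.3** Let $z'$ minimize $\hat\phi(z)=\hat f(z)+\varepsilon_{t+1}\|z-z_t\|_{\mathcal H}$ over $\|z-z_t\|_{\mathcal H}\le r_t$.
> - **2.4** Let $z_{t+1}=z'$ if $\hat\phi(z')\le\hat\phi(z_t)-4^{-t-2}$, and $z_{t+1}=z_t$ otherwise.
>
> **Return** a model with margins $z_T$.

**Step 2.2** replaces the loss by its secants of offset $v_t$. All examples share one grid, so early rounds cost the same for any $m$.

**Step 2.3** charges for distance. This confines the search to a radius that shrinks faster than the offset, so late rounds are cheap as well. The most expensive round is near $t_*$.

### 5.2 Convergence of ZoomBoost

**Theorem 5.1.** Let $0<\varepsilon<1$ and $R\ge1/\varepsilon$. For every admissible loss, ZoomBoost makes $O(\mathcal Q(m,R,\varepsilon))$ queries. It returns $H$ with $\operatorname{edge}(H)\le\varepsilon$ and $F(S,H)\le F(S,H_0)$.

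The last term of $\mathcal Q$ is also attained by an ordinary stagewise booster.

**Lemma 5.2.** Suppose the weak learner returns a hypothesis of edge above $3\varepsilon/4$ for the submitted weights whenever one exists. Then boosting with secant weights on a fixed grid reaches edge at most $\varepsilon$ in $O(1/\varepsilon^2)$ rounds, with $O(R/\varepsilon)$ queries in total.

### 5.3 Lower bounds

Below, $C$ is a large absolute constant and $\varepsilon$ is sufficiently small.

**Theorem 5.3.** For all $R\ge1/\varepsilon$ and $m\ge C\log^3(1/\varepsilon)$,

$$Q(m,R,\varepsilon)\ \ge\ \mathcal Q(m,R,\varepsilon)\big/\log^C(1/\varepsilon).$$

The exponent of $1/\varepsilon$ cannot be improved even for samples of constant size.

**Theorem 5.4.** For every $c>0$ there is an $m$ such that $Q(m,1/\varepsilon,\varepsilon)\ge\varepsilon^{-1+c}$ for all sufficiently small $\varepsilon$.

Polynomial hardness also survives the initialization used by SecBoost.

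**Theorem 5.5.** For all $m\ge C\log^3(1/\varepsilon)$,

$$Q_{\rm cst}(m,\varepsilon)\ \ge\ \min\{(m/\varepsilon)^{2/3},\ \varepsilon^{-2}\}\big/\log^C(1/\varepsilon).$$

**Corollary 5.6.** For $m\ge\varepsilon^{-2}$ we have $Q_{\rm cst}(m,\varepsilon)=\tilde\Theta(\varepsilon^{-2})$, and the booster of Lemma 5.2 attains this bound.

### 5.4 Building a hard loss

We draw a monotone path of length $n$ in $\mathbb Z^k$, with $k$ of order $\log n$. Each coordinate of a path point is an address in a separate random table. The words at these addresses, together with a word indexed by time, add up to a certificate and the next step. Any proper subset of them is uniformly random. Since the path is unpredictable at every scale, skipping $u$ steps requires about $u$ reads.

A shallow circuit checks a walker with two feet. The planted foot decodes the message and guides the moving one. Bregman gates turn the circuit into a sum of ridge functions, in which the walk is the floor of a valley. A slack variable relaxes the checks away from the valley, so that a weak background slope leads back to its entrance. All approximate stationary points then lie at its far end.

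Finally, we lay the ridge functions side by side on the real line to form one loss. Scaling the valley's slope to $\varepsilon$ gives each table a length of about $n^2\varepsilon$. With about $m$ independent copies, the constraint $mn^2\varepsilon\le R$ leaves $mn=\sqrt{mR/\varepsilon}$ cells to be read.

## 6 Discussion

Our bounds measure information about the loss. Step 2.3 is a global non-convex minimization of a known function, and it uses the whole class $\mathcal H$. We do not know whether $\sqrt m/\varepsilon$ values suffice in polynomial time, or with polynomially many calls to a weak learner. By Lemma 5.2, there is no such issue when $m\ge R/\varepsilon$.

For a constant initial model and $m<\varepsilon^{-2}$, a gap remains between $(m/\varepsilon)^{2/3}$ and $\sqrt m/\varepsilon$. Our hard instances also use real-valued weak hypotheses, as [13] allows, and we leave the binary case open.

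The upper bounds assume smoothness, which [13] does not. The lower bounds apply to every booster whose scope includes smooth losses. In particular, no choice of offsets and no implementation of the offset oracle can bring SecBoost below them.

## 7 Conclusion

Once the loss is an oracle, the number of its values is a cost of boosting, and for smooth losses we have determined this cost up to logarithmic factors. Knowing that the objective is built from one univariate function reduces $m/\varepsilon^2$ evaluations to their square root. It does not make the problem one-dimensional: a fixed number of examples can already require almost $1/\varepsilon$ queries.

## References

1. D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
2. I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.
3. S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
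4. S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
5. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.
6. I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.
7. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
8. J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.
9. F. Gu, A. Askari, L. El Ghaoui. Fenchel lifted networks: a Lagrange relaxation of neural network training. *AISTATS*, 2020.
10. O. Häggström, E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.*, 1998.
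11. A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
12. L. Mason, J. Baxter, P. Bartlett, M. Frean. Boosting algorithms as gradient descent. *NIPS*, 1999.
13. R. Nock, Y. Mansour. How to boost any loss function. *NeurIPS*, 2024. arXiv:2407.02279.
14. S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
15. X. Wang, M. Benning. Lifted Bregman training of neural networks. *JMLR*, 2023.
16. W. Wu et al. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202, 2026.
17. H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.
18. D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

---

# Appendix

Sections I and II prove the gate lemma and the upper bounds. Sections III–VI build the hard loss through Lemmas A–D. Section VII derives the lower bounds.

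## I. Proof of Lemma 4.2

Since $\Phi''\in[1/2,3/2]$, we have $(\Phi^\star)'=(\Phi')^{-1}$ and $(\Phi^\star)''\in[2/3,2]$. Also

$$\Psi(y)=\max_t\{-(t-y)^2/2-\delta G(t)\}.$$

The maximum is attained at $t=(\Phi')^{-1}(y)$, where $\Psi'(y)=t-y=-\delta g(t)$. Expanding the definition of $B_g$ now gives part 1.

For part 2, note that $\ell+\delta u=\Phi'(\ell)+\delta v$. The function $y\mapsto D_\Phi(\ell\|y)$ and its derivative vanish at $y=\Phi'(\ell)$. Taylor's formula gives the claims on $\omega$ and $\partial_uB_g$. Part 1 gives $\partial_\ell B_g=(\partial_uB_g-v)/\delta$.

For part 3, $\Phi'$ is increasing and equals the identity near the ends of the interval. It therefore maps the interval onto itself, and the maximizer above lies in the interval whenever $y$ does. ∎

## II. Proofs of Theorem 5.1 and Lemma 5.2

**Correctness.** We show by induction that every model $z$ satisfies

$$f(z)\ \ge\ f(z_t)-\varepsilon_t\|z-z_t\|_{\mathcal H}-4^{-t}.\tag{1}$$

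For $t=0$ this is admissibility. Let $\phi(z)=f(z)+\varepsilon_{t+1}\|z-z_t\|_{\mathcal H}$. By (1), $\phi(z)\ge\phi(z_t)$ outside the ball of Step 2.3. Inside the ball, linear interpolation gives $|\hat\phi-\phi|\le v_t^2/8=4^{-t-2}/2$. Step 2.4 therefore ensures

$$\phi(z_{t+1})\le\phi(z_t),\qquad\phi(z_{t+1})\le\inf\phi+4^{-t-1}.$$

The first inequality gives $f(z_{t+1})\le f(z_t)$. The second, with the triangle inequality, gives (1) at $t+1$.

Let $a$ be in the unit ball of $\|\cdot\|_{\mathcal H}$. Smoothness gives $f(z_T-sa)\le f(z_T)-s\langle\nabla f(z_T),a\rangle+s^2/2$. Comparing with (1) at $s=\sqrt2\,2^{-T}$ yields

$$\langle\nabla f(z_T),a\rangle\le\varepsilon_T+\sqrt2\,2^{-T}\le\varepsilon,$$

because $\sum_t\lambda_t\le\varepsilon/2$.

**Queries.** We have $\sum_tr_t\le32/\varepsilon$, so all queries are within $O(R)$ of the origin. Also $r_t\ge v_t$. Round $t$ thus costs

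$$O\Big(\min\big\{R\,2^t,\ (m/\varepsilon)\,2^{-t+|t-t_*|/2}\big\}\Big).$$

The first bound sums to $O(R/\varepsilon)$. If $m\le R\varepsilon$, then $t_*=0$ and the second sums to $O(m/\varepsilon)$. Otherwise, use the first for $t\le t_*$ and the second afterwards, for a total of $O(\sqrt{mR/\varepsilon})$. ∎

**Lemma 5.2.** Weight each example by minus the secant slope of the cell of $(\varepsilon/4)\mathbb Z$ containing its margin. Every edge is then accurate to within $\varepsilon/4$. If the weak learner returns nothing, stop. Otherwise, a step of size $\varepsilon/2$ with the appropriate sign lowers the loss by at least $\varepsilon^2/8$. There are at most $8/\varepsilon^2$ such steps, so margins stay within $R+4/\varepsilon$ of the origin. This range contains $O(R/\varepsilon)$ grid points, each queried at most once. ∎

## III. A secret-shared path

From now on $\|\cdot\|$ is the sup norm. Let $n=2^\nu$, $\Lambda=\nu+2$ and $\rho=n^{-3/k}$, where the integers $n,k,q,L$ satisfy

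$$k\le\min\{3\nu,L\},\qquad q>\Lambda,\qquad q^L\ge n^{2k+3},\qquad\rho n\ge64\Lambda.\tag{2}$$

Put $Q_0=\rho kn/(32\Lambda)$, so that $2k\le Q_0\le n/2$. Put $D=qkL$. We write $X\lesssim Y$ if $X\le D^{C}Y$ for an absolute constant $C$.

A *block* is an interval $(i2^l,(i+1)2^l]$ with integers $i\ge0$ and $0\le l\le\nu$. For each $j\in[k]$ and each block $I$, draw $X_{j,I}$ independently and uniformly in $[0,1]$. For $t\in\mathbb Z$, let

$$p_j(t)=t+\Big\lfloor\sum_IX_{j,I}\,\big|I\cap(0,t]\big|\Big\rfloor.$$

Then $p_j(t)=t$ for $t\le0$, and the increments $d(t)=p(t)-p(t-1)$ lie in $[\Lambda]^k$.

Tables $T_0,\dots,T_k$ hold words of $\mathbb Z_q^{L+2k}$ at the addresses $-1,\dots,\Lambda n$, and zero elsewhere. For $-1\le t\le n$, *group $t$* consists of the cells $T_0(t),T_1(p_1(t)),\dots,T_k(p_k(t))$. The groups are disjoint. Given the path, the tables are uniformly random subject to

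$$T_0(t)+\sum_{j\in[k]}T_j(p_j(t))=(\underbrace{1,\dots,1}_{L},\ d(t),\ d(t+1)),\qquad-1\le t\le n.\tag{3}$$

The tables are *sound* if every choice of one cell per table whose sum starts with $L$ ones is a group.

**Lemma A.**

1. The tables are sound with probability at least $1-1/n$.
2. An algorithm that reads at most $2Q_0$ cells reads all of $T_1(p_1(n)),\dots,T_k(p_k(n))$ with probability at most $1/n$.

*Proof.* (1) A choice of cells that is not a group has a uniform sum, unless all its addresses are out of range, in which case the sum is zero. Identifying out-of-range addresses leaves at most $n^{2k+2}$ choices. A union bound and (2) conclude.

(2) Say that time $t$ is *covered* if $T_j(p_j(t))$ has been read for every $j\in[k]$. Say that $t$ is *crowded* if, for some $u\in[n]$, the windows $[p_j(t),p_j(t)+\Lambda u]$ of the tables $T_j$, $j\in[k]$, together contain at least $\rho ku/4$ read cells. A covered time is crowded, with $u=1$.

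Consider the following simulation, which keeps a frontier $\tau$, initially $0$. When a new cell is read, increase $\tau$ until it is not crowded. If the cell is the last unread one of a group $t<\tau$, answer according to (3). Otherwise answer with a fresh uniform word. Since $\tau$ itself is not covered, this simulates the true tables exactly until some time in $(\tau,n]$ is covered.

*The frontier is slow.* Every time in $[0,\tau)$ is crowded. Starting from $t_0=0$, let $u_i$ witness that $t_i$ is crowded, and set $t_{i+1}=t_i+2\Lambda u_i$, until reaching or passing $\tau$. The corresponding windows are disjoint, because increments are at least $1$. The number of reads is therefore at least $\sum_i\rho ku_i/4\ge\rho k\tau/(8\Lambda)$. Hence $\tau\le n/2$ throughout.

*Later times are not covered.* Fix the algorithm's coins and the fresh words. Let $\mathcal F_t$ be generated by the $X_{j,I}$ with $I\cap(0,t]\ne\emptyset$. After any given read, $\tau$ is a stopping time and the set of read cells is $\mathcal F_\tau$-measurable.

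For $u\in[n]$, the interval $(\tau,\tau+u]$ contains a block of length at least $u/4$. Given $\mathcal F_\tau$, the positions $p_j(\tau+u)$ are thus independent, and each takes any given value with probability at most $4/u$. Each lies in its window. If these windows contain $n_1,\dots,n_k$ read cells, then time $\tau+u$ is covered with probability at most

$$\prod_j\frac{4n_j}u\le\Big(\frac{4\sum_jn_j}{ku}\Big)^k\le\rho^k=n^{-3}.$$

A union bound over at most $n$ reads and $n$ values of $u$ finishes the proof. ∎

## IV. A circuit that checks the walker

The walker's state is $x=(s,x^0,x^1)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, made of a clock and two feet. It is *final* if one of the feet rounds to $p(n)$.

Fix a smooth function $\varphi$, supported in $(-1,1)$, with integral zero. We require it to equal $0$ on $[-\frac34,-\frac14]$, to equal $1$ on $[\frac14,\frac34]$, and to be nondecreasing in between. Define the *walk* $c(s)=(s,x^0,x^1)$ for $s\in[-1,n]$ as follows. If $t$ is an integer of parity $e$ and $|s-t|\le3/4$, then

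$$x^e=p(t),\qquad x^{1-e}=p(t)-(1-\varphi(s-t))\,d(t)+\varphi(s-t)\,d(t+1).\tag{4}$$

These formulas agree on overlaps. The walk is smooth and nondecreasing in every coordinate, and $\|c'\|\lesssim1$. Let $s_0=-1/2$. The state $x_0=c(s_0)$ is not random, and both feet are at rest for $|s-s_0|\le1/4$.

A *circuit* consists of gates $a$ with values $u_a=g_a(\ell_a)$. Here $g_a$ is smooth, and $\ell_a$ is affine in $x$ and in the values of earlier layers. Output gates feed no other gate.

**Lemma B.** There is a circuit with at most five layers and $O(kL)$ gates, whose output vector $r(x)$ has the following properties.

1. The coefficients of $\ell_a$, and the sup norms of $g_a,g_a',g_a''$ and of a primitive $G_a$, are $\lesssim1$. The $\ell_a$ are not random. For each random $g_a$, the line splits into fixed intervals such that $G_a$ vanishes near their ends and $g_a$ depends on at most one cell on each.
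2. $r(c(s))=0$ for all $s\in[-1,n]$.
3. Suppose the tables are sound, $s\ge-1$ and $\|r(x)\|\le1/10$. Then either $x$ is final, or $s<n$ and $\|x-c(s)\|\le2\|r(x)\|$.

*Proof.* Fix a smooth $\beta$, supported in $(-\frac12,\frac12)$, equal to $1$ on $[-\frac38,\frac38]$, with integral zero. View symbols as integers in $[0,q)$. For $e\in\{0,1\}$ and each position $l\in[L+2k]$, define

$$\chi_e(s)=\sum_{t\equiv e}\beta\big(\tfrac23(s-t)\big),\qquad\varphi_e(s)=\sum_{t\equiv e}\varphi(s-t),\qquad\operatorname{mod}(y)=\sum_{i=0}^{(k+1)q}(i\bmod q)\,\beta(y-i),$$

$$Y^e_l=\operatorname{mod}\Big(\sum_{t\equiv e}T_0(t)_l\,\beta\big(\tfrac{s-t}2\big)+\sum_{j\in[k]}\sum_{i\in\mathbb Z}T_j(i)_l\,\beta(x^e_j-i)\Big),$$

where $t\equiv e$ refers to parity. The argument of $\operatorname{mod}$ is a sum of $k+1$ gates, and these are the only random gates.

Let $\iota$ be a smooth step function equal to $0$ on $[-\Lambda,\Lambda]$ and to $1$ outside $[-\Lambda-1,\Lambda+1]$. The outputs are, for all $e\in\{0,1\}$, $j\in[k]$ and $l\in[L]$:

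- (a) $(\iota\cdot\cos)(x^1_j-x^0_j)$ and $(\iota\cdot\sin)(x^1_j-x^0_j)$;
- (b) $\chi_e(s)\sin(\pi x^e_j)$;
- (c) $\chi_e(s)\,(Y^e_l-1)$;
- (d) $\chi_e(s)\,\big(x^{1-e}_j-x^e_j+(1-\varphi_e(s))Y^e_{L+j}-\varphi_e(s)Y^e_{L+k+j}\big)$.

Products are computed from $4yy'=(y+y')^2-(y-y')^2$, and outputs (b)–(d) pass through a last identity gate. The square and identity gates are smoothly cut off outside an interval of length $\lesssim1$. We take this interval large enough for (b)–(d) to be exact whenever $\|x^1-x^0\|\le\Lambda+1$.

Property 1 holds because every gate is a sum of disjoint bumps of integral zero, or has short support, or is a sinusoid outside a short interval.

For property 2, outputs (a) vanish on the walk. If $\chi_e(s)\ne0$, then $|s-t|<3/4$ for some $t\equiv e$. In that case $Y^e$ is the right side of (3), and (b)–(d) vanish by (4).

For property 3, outputs (a) force $\|x^1-x^0\|\le\Lambda+1$. Let $t$ be an integer nearest to $s$ and let $e$ be its parity, so that $\chi_e(s)=1$. By (b), $x^e$ is within $\|r(x)\|/2$ of an integer vector. Hence $Y^e$ is exactly the sum, modulo $q$, of the addressed words. By (c) it starts with $L$ ones. Soundness gives $t\le n$ and shows that $x^e$ rounds to $p(t)$. If $t=n$, then $x$ is final. Otherwise $s<n$, and (d) and (4) give the distance bound. ∎

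## V. A landscape with no early stationary point

We now treat the gate values $u_a$ as free variables and add a slack variable $\zeta$. Let $\xi=(x-x_0,u,\zeta)\in\mathbb R^N$, and let $\mathcal O$ be the set of output gates.

Fix a non-random $\delta$, valid for all gates, with $1/\delta\lesssim1$. Fix a non-random $U\lesssim1$ with $U\ge1+\sup|g_a|$ for all $a$. Let

$$V(y)=\int_0^y\min\{\max\{t,0\},1\}\,dt.$$

Let $\tilde B_a$ be $B_{g_a}(\ell_a,u_a)$ with its term $u_a^2/2$ replaced by $U^2V(|u_a|/U)$. This changes nothing for $|u_a|\le U$. For $|u_a|\ge U$, Lemma 4.2(1) shows that $\partial_{u_a}\tilde B_a$ has the sign of $u_a$ and magnitude at least $1$.

Let $\kappa=D^{-C_0}$ for a large absolute constant $C_0$, and put

$$\gamma=\kappa^3/n,\qquad\eta=\kappa^8/n,\qquad\eta'=\kappa^{11}/n,\qquad\varepsilon_\circ=\kappa^{14}/n,\qquad A=2\Lambda n+U.$$

Choose a smooth $\sigma$ that vanishes on $(-\infty,-2]$, with $0\le\sigma'\le\kappa^3$ and $|\sigma''|\le1$, such that

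$$\sigma'=\kappa^3\text{ on }[-1,2\kappa^2],\qquad\sigma'\ge\eta'\text{ on }[-1,\infty),\qquad\sigma'=\eta'\text{ on }[3\kappa^2,\infty).$$

With $\psi(y)=\sqrt{1+y^2}$, define the background $\Omega$, the landscape $\mathcal E$ and the guard $\Gamma$:

$$\Omega(x)=\eta\sum_i\psi(x_i-x_{0,i})+V(s_0-s)+V(s-n),$$

$$\mathcal E(\xi)=\sum_a\tilde B_a+\sum_{a\in\mathcal O}\big[V(u_a-\zeta)+V(-u_a-\zeta)\big]+\sigma(\zeta-\gamma s)+\Omega(x),$$

$$\Gamma(\xi)=\sum_{i\in[N]}\big[V(\xi_i-A)+V(-\xi_i-A)\big].$$

The sum in $\Omega$ runs over all $2k+1$ coordinates of $x$. We call the terms of $\mathcal E$ indexed by $\mathcal O$ the *ramps*.

**Lemma C.** Suppose the tables are sound, and let $W\ge0$. If $\|\nabla(\mathcal E+W\Gamma)(\xi)\|\le\varepsilon_\circ$, then $x$ is final.

*Proof.* In this proof, the factors hidden in $\lesssim$ do not depend on $C_0$ or $W$. We choose $C_0$ last, so that one power of $\kappa$ beats any of them. Write

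$$v_a=u_a-g_a(\ell_a),\qquad o=(u_a)_{a\in\mathcal O},\qquad b=\sigma'(\zeta-\gamma s),$$

$$\mu_a=V'(u_a-\zeta)-V'(-u_a-\zeta)\quad(a\in\mathcal O),\qquad\Sigma=\sum_{a\in\mathcal O}\big[V'(u_a-\zeta)+V'(-u_a-\zeta)\big].$$

The change of variables $(x,u)\leftrightarrow(x,v)$ is triangular. Since the depth is bounded, $u$ has first and second derivatives $\lesssim1$ as a function of $(x,v)$. Also $o(x,0)=r(x)$.

**Step 1: the gates are nearly satisfied.** Suppose $a\in\mathcal O$ and $|u_a|\ge U$. All contributions to the derivative in $u_a$ then have the sign of $u_a$, and one has magnitude at least $1$. This is impossible, so $\|o\|<U\le A$.

The derivative in $\zeta$ is $b-\Sigma$ plus a guard term. If $\zeta>A$, then $\Sigma=0$. Otherwise the guard term is nonpositive. In both cases,

$$\|\mu\|_1\le\Sigma\le b+\varepsilon_\circ\le2\kappa^3.$$

Now go through the layers from last to first. In the derivative in $u_a$, the ramps and the later gates contribute $\lesssim b+\varepsilon_\circ$, by induction and Lemma 4.2(2). Hence $|\partial_{u_a}(\tilde B_a+W\Gamma)|\lesssim b+\varepsilon_\circ$, and in particular this quantity is below $1$. This forces $|u_a|<U$, and Lemma 4.2(2) then bounds $v_a$. We obtain

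$$\|v\|\lesssim b+\varepsilon_\circ.$$

**Step 2: the slack is tight.** In the derivative in $x_i$, the gates and $\sigma$ contribute $\lesssim b+\varepsilon_\circ$. All remaining terms have the sign of $x_i-x_{0,i}$, so each of them is $\lesssim b+\varepsilon_\circ$ in magnitude. In particular,

$$s\in[-1,n+1],\qquad|\gamma s|\le\kappa^2,\qquad\eta\,|\psi'(x_i-x_{0,i})|\lesssim b+\varepsilon_\circ.\tag{5}$$

Since $\Sigma<1$, we have $0\le\|o\|\le\zeta+\Sigma$. Thus $\zeta-\gamma s\ge-1$, and $b\ge\eta'\ge2\varepsilon_\circ$. This excludes $\zeta>A$, where the derivative in $\zeta$ would be at least $b$. It follows that $\Sigma\ge b-\varepsilon_\circ\ge b/2>0$. Therefore

$$\zeta<\|o\|\le\zeta+2\kappa^3.\tag{6}$$

**Step 3: the state is near the walk.** Suppose $\zeta>4\kappa^2$. Then $b=\eta'$, and (5) gives $\|x-x_0\|\lesssim\eta'/\eta=\kappa^3$. Since $r(x_0)=0$, we get $\|o\|\lesssim\kappa^3$, contradicting (6).

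So $\|o\|\le5\kappa^2$, and $\|r(x)\|\lesssim\|o\|+\|v\|\lesssim\kappa^2$. Assume from now on that $x$ is not final. By Lemma B, $s<n$, and $\bar x=x-c(s)$ satisfies

$$\|\bar x\|\lesssim\|o\|+\|v\|\lesssim\kappa^2.$$

The clock coordinate of $\bar x$ is zero, and the guard vanishes near $\xi$.

**Step 4: a direction of large derivative.** In the coordinates $(x,v,\zeta)$, let a dot denote the derivative along

$$(\bar x+\lambda c'(s),\ v,\ 0),\qquad\lambda=\pm\kappa.$$

This vector has norm $\lesssim\kappa$. The hypothesis gives $|\dot{\mathcal E}|\lesssim\varepsilon_\circ$, which we now contradict.

By Lemma 4.2(2), gate $a$ contributes $v_a^2(2\omega+\dot\omega)$. This is at least $v_a^2/2$, because $|(\Phi^\star)'''|\le8\delta\sup|g_a''|$ gives $|\dot\omega|\lesssim\kappa$.

The ramps contribute $\langle\mu,\dot o\rangle$. The map $o$ vanishes along the curve $(c(s),0)$, and so does its derivative in the direction $(c'(s),0)$. Taylor's formula around $(c(s),0)$ gives

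$$\|\dot o-o\|\lesssim\|(\bar x,v)\|^2+\kappa\|(\bar x,v)\|\lesssim\kappa\,(\|o\|+\|v\|).$$

Each $\mu_a$ is the same odd, nondecreasing, $2$-Lipschitz function of $o_a$. Hence $\langle\mu,o\rangle\ge\|\mu\|\|o\|$ and $\|\mu\|\|v\|\le\|\mu\|\|o\|+\|v\|^2/2$. The error terms are absorbed, leaving

$$\dot{\mathcal E}\ \ge\ \tfrac12\|\mu\|\|o\|-\lambda\gamma b+\dot\Omega.\tag{7}$$

*Case 1: $\zeta\le\kappa^2$.* Here $b=\kappa^3$. Take $\lambda=-\kappa$, so that $-\lambda\gamma b=\kappa^7/n$. The term $V(s_0-s)$ contributes nonnegatively to $\dot\Omega$, and the rest of $\dot\Omega$ is $\lesssim\eta$ in magnitude. So $\dot{\mathcal E}\ge\kappa^7/(2n)$, a contradiction.

*Case 2: $\zeta>\kappa^2$.* At most one ramp is active for each output, so $\|\mu\|_1=\Sigma\ge b/2$. Also $\|o\|>\kappa^2$ by (6). Give $\lambda$ the sign of $s-s_0$. We claim that $\dot\Omega\ge0$.

The term $V(s_0-s)$ again contributes nonnegatively. The remaining part of $\dot\Omega$ is

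$$\eta\sum_i\psi'\big(c_i(s)-x_{0,i}+\bar x_i\big)\,\big(\bar x_i+\lambda c_i'(s)\big).$$

If $|s-s_0|\le1/4$, the feet of the walk are at rest, and every summand is nonnegative. Otherwise, the clock's summand is at least $\kappa/5$. For every other $i$, monotonicity of the walk gives $\psi'(c_i(s)-x_{0,i})\,\lambda c_i'(s)\ge0$, and the summand differs from this by $\lesssim\|\bar x\|\lesssim\kappa^2$. This proves the claim.

Now (7) gives $\dot{\mathcal E}\ge b\,(\kappa^2/(4|\mathcal O|)-\kappa^4)\ge\kappa^{13}/(8n|\mathcal O|)$, again a contradiction. ∎

## VI. From the landscape to a single loss

Now that $C_0$ is fixed, $1/\kappa\lesssim1$. By Lemma 4.2(1), after adding constants and rescaling arguments,

$$\mathcal E(\xi)=\sum_{i\in[M]}f_i(\langle a_i,\xi\rangle),\qquad M,N=O(kL),$$

with $f_i\ge0$ and non-random $a_i\in[-1,1]^N$. Choose $K\lesssim1$, larger than a suitable absolute constant, which bounds $M$, $N$, $A/n$, $1/(n\varepsilon_\circ)$, every $f_i(0)$, and the Lipschitz constants of every $f_i$ and $f_i'$.

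Multiply $f_i$ by a rescaled smooth cutoff equal to $1$ on $[-2NA,2NA]$ and supported in $(-4NA,4NA)$. The product $\tilde f_i$ and its derivative are $O(K)$-Lipschitz. By Lemmas B(1) and 4.2(3), each germ of $\tilde f_i$ can be computed by reading at most one cell.

Take $J$ independent copies of the construction, with functions $\tilde f_{ji}$, $j\in[J]$. Let

$$w=72K^6n\varepsilon.$$

**The loss.** Starting at $0$, place $JM$ adjacent intervals of length $8NAw$, with centers $\theta_{ji}$. Let $\theta_*$ lie $2Aw$ to the right of the last interval, so that $\theta_*\le10K^3Jnw$. Set $F=0$ on the negative half-line, and

$$F(\theta_{ji}+wy)=w^2K^{-4}\tilde f_{ji}(y)\quad(|y|\le4NA),\qquad F(\theta_*+wy)=w^2V(y-A)\quad(y\ge-2A).$$

Then $F\ge0$, $|F'|\le w$, and $F'$ is $1$-Lipschitz.

**The sample.** All labels are $+1$. Copy $j$ has $M+2N$ examples, each carrying an initial margin $\theta$ and a vector $a$:

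- for each $i\in[M]$, the pair $(\theta_{ji},a_i)$;
- for each of the $2N$ signed coordinate vectors $a$, the pair $(\theta_*,a)$.

Repeat every example $\lfloor m/(J(M+2N))\rfloor$ times. Fill up to $m$ with examples on which $H_0$ and all weak hypotheses vanish.

**The weak hypotheses.** A weak hypothesis chooses a coordinate and a sign for each copy. On an example of that copy, it returns the signed coordinate of $a$. The models are then exactly those with margins $\theta+w\langle a,\xi_j\rangle$ in copy $j$, for arbitrary $\xi_1,\dots,\xi_J\in\mathbb R^N$.

Only the loss is random in this instance.

**Lemma D.** If $w\le1$ and $m\ge J(M+2N)$, then $F$ is admissible. A booster making at most $JQ_0/4$ queries finds a model of edge at most $6\varepsilon$ with probability at most $8/n$.

*Proof.* Every initial loss value is at most $w^2K^{-3}\le1$, so $F$ is admissible.

Let $w^2K^{-4}E_j(\xi_j)$ be the total loss of the $M+2N$ examples of copy $j$. For $\|\xi\|\le2A$, the construction gives $E_j=\mathcal E_j+K^4\Gamma$. For $\|\xi\|>2A$, consider

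$$\langle\nabla E_j(\xi),\xi\rangle=\frac{K^4}w\sum_{(\theta,a)}F'(\theta+w\langle a,\xi\rangle)\,\langle a,\xi\rangle.\tag{8}$$

One of the examples starting at $\theta_*$ contributes $K^4\|\xi\|$. Every example whose margin exceeds $\theta_*$ contributes nonnegatively. Each other example contributes at least $-O(K)N\|\xi\|$. The sum is at least $(K^4-O(K^3))\|\xi\|\ge N\|\xi\|$, so $\|\nabla E_j(\xi)\|\ge1$.

By Lemma C, it follows that $\|\nabla E_j(\xi_j)\|\le\varepsilon_\circ$ only if copy $j$ is unsound or its state is final.

The coordinates and signs of a weak hypothesis are chosen independently across copies. Hence

$$\operatorname{edge}(H)\ \ge\ \frac w{6K^5}\cdot\frac1J\sum_j\|\nabla E_j(\xi_j)\|\ \ge\ \frac{12\varepsilon}{\varepsilon_\circ}\cdot\frac1J\sum_j\|\nabla E_j(\xi_j)\|.$$

If the edge is at most $6\varepsilon$, then at least $J/2$ copies are unsound or final. At most $J/4$ copies receive more than $Q_0$ queries in their intervals. So at least $J/4$ copies are *lucky*, meaning unsound, or final after at most $Q_0$ queries.

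Fix a copy and simulate the others. Answer each query to this copy by reading one cell, and abort if there are more than $Q_0$. At the end, read the $2k\le Q_0$ cells addressed by the rounded feet. Lemma A shows that the copy is lucky with probability at most $2/n$. Markov's inequality gives the bound $8/n$. ∎

## VII. Proofs of Theorems 5.3, 5.4 and 5.5

### Proof of Theorem 5.3

Take $k=3\nu$, $q=\Lambda+1$ and $L=(2k+3)\nu$. Then (2) holds for all $n\ge n_0$, where $n_0$ is an absolute power of two. Moreover $\rho=1/2$, $Q_0=\Omega(n)$ and $M+2N=O(\nu^3)$.

Let $\Pi=\log^{O(1)}(1/\varepsilon)$ bound both $w/(n\varepsilon)$ and $\theta_*/(Jn^2\varepsilon)$ for all $n\le1/\varepsilon$. Let $n$ be the largest power of two not exceeding

$$\max\Big\{n_0,\ \Pi^{-1}\min\big\{1/\varepsilon,\ \sqrt{R/(m\varepsilon)}\big\}\Big\},$$

and let

$$J=\Big\lfloor\min\Big\{\frac m{M+2N},\ \frac R{\Pi n^2\varepsilon}\Big\}\Big\rfloor.$$

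Then $J\ge1$, $w\le1$ and $\theta_*\le R$. Lemma D gives a lower bound of $\Omega(Jn)$. Up to logarithmic factors, $Jn$ is $\min\{mn,R/(n\varepsilon)\}$, and both terms are at least $\mathcal Q(m,R,\varepsilon)$ up to such factors. ∎

### Proof of Theorem 5.4

Fix a large constant $k$. Take $q=\lceil n^{1/k}\rceil$, $L=k(2k+3)$ and $J=1$. For large $n$, (2) holds, the number of examples is $O(k^3)$, and $K\le n^{O(1/k)}$ with an absolute implied constant.

We can therefore choose $n=\varepsilon^{-1+O(1/k)}$ with $w\le1$ and $\theta_*\le1/\varepsilon$. Lemma D gives the lower bound $Q_0/4=\Omega(n^{1-3/k}/\log n)$. This exceeds $\varepsilon^{-1+c}$ when $k$ is large enough and $\varepsilon$ is small. ∎

### Proof of Theorem 5.5

We add one weak hypothesis that carries the examples to their former initial margins, and we force its coefficient. We may assume that $3$ divides $m$: padding with at most two examples on which all weak hypotheses vanish changes edges by at most a factor of two.

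Build the instance of Section VI on $m/3$ examples, which we call *old*. Let $Z=1/(200\varepsilon)$, and suppose that

$$w\le1,\qquad w\theta_*\le\varepsilon Z=1/200.\tag{9}$$

Define $P$ by $\min P=0$ and

$$P'=\begin{cases}-w&\text{on }(-\infty,-Z-w],\\-16\varepsilon&\text{on }[-Z,Z-16\varepsilon],\\16\varepsilon&\text{on }[Z+16\varepsilon,4Z],\\0&\text{on }[5Z,\infty),\end{cases}$$

with $P'$ interpolated linearly in between. The new loss is $F^\sharp(y)=F(y-3Z)+P(y+3Z)$, and the initial model is the constant $3Z$.

Add two groups of $m/3$ examples with label $-1$, on which the old hypotheses vanish. The loss $F^\sharp$ is admissible, and its slope is at most $w$ in magnitude. Add a hypothesis $h^\sharp$ whose margin is $1$ on the first group, $-1/2$ on the second, and $\theta/Z$ on an old example with former initial margin $\theta$.

Let $\alpha$ be the coefficient of $h^\sharp$ in a model. Three times the signed edge of $h^\sharp$ equals

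$$(F^\sharp)'(-3Z+\alpha)-\tfrac12(F^\sharp)'(-3Z-\alpha/2),\tag{10}$$

up to an error of at most $w\theta_*/Z\le\varepsilon$ from the old examples. The quantity (10) is:

- at most $-w/2$ for $\alpha\le-Z-w$;
- at most $-8\varepsilon$ for $\alpha\in[-Z-w,Z-16\varepsilon]$;
- at least $24\varepsilon$ for $\alpha\in[Z+16\varepsilon,4Z]$;
- at least $w/4$ for $\alpha\ge4Z$, because $F'\ge-O(K^{-3})w$.

Since $w\ge32\varepsilon$, a model of edge at most $\varepsilon$ has $|\alpha-Z|\le16\varepsilon$. Replacing $\alpha$ by $Z$ moves the old margins by at most $16\varepsilon\theta_*/Z\le\varepsilon$. They become $3Z+\theta+w\langle a,\xi_j\rangle$. On the old examples alone, the old hypotheses then have edge at most $3\varepsilon+\varepsilon\le6\varepsilon$.

The proof of Lemma D applies to this model. When $\|\xi_j\|\le2A$, the margins of copy $j$ lie where the term $P$ is constant. In (8), an example with margin below $-4Z$ has negative slope and negative displacement, so it contributes nonnegatively. Elsewhere, $P$ adds a slope of magnitude at most $16\varepsilon\le wK^{-4}$, which the $O(K)$ term absorbs. Hence more than $JQ_0/4$ queries are needed.

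Take $k,q,L$ as for Theorem 5.3. After enlarging $\Pi$, condition (9) follows from $\Pi Jn^3\varepsilon^2\le1$. Let $n$ be the largest power of two not exceeding $\max\{n_0,(m\varepsilon^2)^{-1/3}/\Pi\}$, and let

$$J=\Big\lfloor\min\Big\{\frac m{3(M+2N)},\ \frac1{\Pi n^3\varepsilon^2}\Big\}\Big\rfloor\ \ge1.$$

Up to logarithmic factors, $JQ_0$ is $\min\{mn,(n\varepsilon)^{-2}\}$. This is at least $\min\{(m/\varepsilon)^{2/3},\varepsilon^{-2}\}$ up to such factors. ∎
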